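# A Cube Root Law for the Largest Safe Step Size of the Primal Affine Scaling Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit of the primal affine scaling method is known to be optimal when each step covers a fixed fraction, at most $\frac23$, of the distance to the boundary. Saigal raised this bound to $\frac{2q}{3q-1}$, where $q$ is the number of variables that vanish in the limit, and suggested that it may be best possible. We show that the true threshold is $\frac23+q^{-1/3+o(1)}$ as $q\to\infty$. The limit is optimal for every fixed step size up to $\min\{\frac34,\frac23+\frac14q^{-1/3}\}$. Conversely, for every small $\epsilon>0$ there is a solvable linear program with real data and at most $\epsilon^{-3-o(1)}$ variables on which the method with step size $\frac23+\epsilon$, suitably started, converges to a non-optimal vertex.

**Key words:** Linear programming, affine scaling methods, global convergence, degeneracy, step size.

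**Abbreviated title:** A cube root law for affine scaling

## 1 Introduction

We study the long step primal affine scaling method for the linear program

$$\begin{aligned}\text{minimize}\quad c^Tx&\\ Ax&=b\\ x&\ge0\end{aligned}$$

under the usual hypotheses, which allow degeneracy.

**Assumption 1** *Some feasible point is strictly positive.*

**Assumption 2** *The rows of $A$ are linearly independent.*

**Assumption 3** *The objective takes more than one value on the feasible set.*

The method is due to Dikin [1]. In its long step form it moves a fraction $\alpha$ of the way to the boundary. Tsuchiya and Muramatsu [12] proved that it converges to an optimal solution for $\alpha\le\frac23$, and Hall and Vanderbei [3] showed that the dual estimates need not converge for any larger $\alpha$. The primal iterates are harder to mislead. Mascarenhas [4] made them converge to a non-optimal vertex with $\alpha=0.999$, and Terlaky and Tsuchiya [9] did so for all $\alpha$ above about $0.91$. In the other direction, Saigal [6], [7] observed that the limit is still optimal for $\alpha\le\frac{2q}{3q-1}$ if it has $q$ zero coordinates. He suggested in [7] that no larger constant step might do.

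To make the question precise, call $\alpha$ *$q$-safe* if, on every program and from every interior starting point, the method never converges to a non-optimal point with at most $q$ zero coordinates. Let $\alpha^*(q)$ be the supremum of the numbers below which all step sizes are $q$-safe. Saigal's suggestion would make $\alpha^*(q)-\frac23$ of order $1/q$, while the examples above leave open that it does not tend to zero at all. We prove that

$$\alpha^*(q)=\tfrac23+q^{-1/3+o(1)}.$$

Our lower bound exceeds $\frac{2q}{3q-1}$ for all $q\ge4$. The upper bound shows in particular that $\alpha^*(q)\to\frac23$.

The lower bound is a short argument with the local potential function of Tsuchiya [10]. Most of the work lies in attaining the same exponent by an example. Both halves use the relation between affine scaling and Newton steps found by Tsuchiya and Monteiro [11] and developed in [7]. As in [4] and [9], our orbit is periodic up to scale, and it is driven by an oscillation like that of [3]. Choosing the iterates first and the problem afterwards is familiar from performance estimation [8]. The dyadic partition in Section 8 is that of the fast multipole method [2].

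Section 2 recalls the method, and Section 3 proves the lower bound. Section 4 reduces the search for an example to the vanishing of a certain matrix. Sections 5 and 6 give two tools for cancelling parts of that matrix. The orbit is designed in Section 7 and estimated in Sections 8 and 9. Section 10 closes the orbit and proves the main theorem, and Section 11 compares the bounds.

## 2 The Affine Scaling Method

Fix $0<\alpha<1$. We write $X_k=\mathrm{diag}(x^k)$, $\phi(u)=\max_iu_i$, and $e$ for the vector of ones.

**Step 0** Take a feasible $x^0>0$ and put $k=0$.

**Step 1** Compute $y^k=(AX_k^2A^T)^{-1}AX_k^2c$ and $s^k=c-A^Ty^k$. If $s^k\le0$, stop: the program is unbounded.

**Step 2** Put $x^{k+1}=x^k-\alpha X_k^2s^k/\phi(X_ks^k)$, increase $k$, and return to Step 1.

**Theorem 1** *Suppose that the sequence is infinite and that $c^Tx^k$ is bounded below. Then $c^Tx^k$ decreases strictly and $x^k$ has a limit $x^*$. Put*

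$$N=\{i:x_i^*=0\},\quad B=\{i:x_i^*>0\},\quad v^k=\frac{x_N^k}{c^Tx^k-c^Tx^*},\quad u^k=\frac{X_ks^k}{c^Tx^k-c^Tx^*}.$$

*The sequences $v^k$, $u^k$ and $s^k$ are bounded, $s_B^k\to0$, $u_B^k\to0$, and $e^Tu_N^k\to1$.*

**Proof:** See [5] and [6]. The statements are collected in Theorems 1 and 4–7 of [7]. ■

## 3 Convergence Beyond Two Thirds

**Lemma 2** *Let $u\in\mathbb R^q$ satisfy $e^Tu=1$ and $\min_iu_i\le0$. Let $\alpha\le\min\{\frac34,\frac23+\frac14q^{-1/3}\}$, and suppose that $\tau=\alpha\|u\|^2/\phi(u)<1$. Then*

$$\sum_i\log\frac{1-\alpha u_i/\phi(u)}{1-\tau}>0.\tag{1}$$

**Proof:** Put $\epsilon=\alpha-\frac23\le\frac1{12}$, $\lambda=\tau/(1-\tau)$ and $\rho_i=\lambda(1-u_i/\|u\|^2)$. The $i$th fraction in (1) is $1+\rho_i$, and some $\rho_i\ge\lambda$. We may therefore assume that $r=-\min_i\rho_i$ is positive. Then $\lambda=(\alpha-r)/(1-\alpha)$.

Since $\sum\rho_i=\sum\rho_i^2/\lambda$, the sum in (1) equals $\sum h(\rho_i)$, where

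$$h(\rho)=\log(1+\rho)-\rho+\frac{\rho^2}\lambda,\qquad h'(\rho)=\rho\Big(\frac2\lambda-\frac1{1+\rho}\Big).$$

One term is thus at least $h(\lambda)=\log(1+\lambda)$.

For $-r\le\rho\le0$ we use $\log(1+\rho)\ge\rho-\frac{\rho^2}2+\frac{\rho^3}{3(1+\rho)}$ and $\alpha-r\le\frac34(1-r)$ to get

$$h(\rho)\ge\rho^2\Big(\frac{r-3\epsilon}{2(\alpha-r)}-\frac r{3(1-r)}\Big)\ge\rho^2\,\frac{r-6\epsilon}{4(\alpha-r)}.$$

If $r\ge6\epsilon$, then $\lambda\le2$, all terms are non-negative, and (1) holds.

Otherwise $\alpha-r\ge\frac23-5\epsilon\ge\frac14$ and $\lambda\ge1$. On $[-r,0]$ we have $h\ge-r^2(6\epsilon-r)\ge-32\epsilon^3$. On $[0,\infty)$ the function $h$ takes negative values only if $t=\lambda/2>1$. In that case $t-1\le6\epsilon$, and the minimum of $h$ is

$$\log t-\tfrac12(t-1/t)\ge-\tfrac16(t-1)^3\ge-36\epsilon^3.$$

The sum is therefore at least $\log2-36q\epsilon^3\ge\log2-\frac9{16}>0$. ■

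**Theorem 3** *Every $\alpha\le\min\{\frac34,\frac23+\frac14q^{-1/3}\}$ is $q$-safe.*

**Proof:** The bound does not increase with $q$, so let $x^*$ be a non-optimal limit with $|N|=q$. For all large $k$ the vector $s_N^k$ has a negative entry. Otherwise a limit point of $s^k$ would be dual feasible and complementary to $x^*$.

The potential $\Phi_k=\sum_{i\in N}\log v_i^k$ is bounded above. Choose a subsequence on which $\limsup(\Phi_{k+1}-\Phi_k)\le0$ and $u_N^k$ converges, say to $u$. Then $e^Tu=1$ and $\min u_i\le0$. By Step 2,

$$\frac{v_i^{k+1}}{v_i^k}=\frac{1-\alpha u_i^k/\phi(u^k)}{1-\alpha\|u^k\|^2/\phi(u^k)}.$$

If the denominator tends to zero, the increments of $\Phi$ tend to $+\infty$. If not, they tend to the positive number (1). Both cases contradict the choice of subsequence. ■

## 4 Periodic Orbits and Kernels

Let $L$ be a subspace of $\mathbb R^q$, and consider the minimization of $c^Tx$ over the non-negative vectors of $L$. At a positive $v\in L$, Step 1 produces the unique $s$ with $s-c\perp L$ and $\mathrm{diag}(v)^2s\in L$. We rescale the iterates and write a step as

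$$v_i^+=v_i(1+\lambda-\lambda v_is_i).\tag{2}$$

Conversely, given $\lambda>0$ and positive vectors $v,v^+$, equation (2) defines $s$.

**Lemma 4** *Suppose that $L$ contains a vector $d\ge0$ with $c^Td<0$. Suppose also that $L$ contains a periodic sequence of positive vectors in which each step satisfies, for some $\lambda,\kappa>0$,*

$$s-\kappa c\perp L,\qquad\min_iv_i^+/v_i=(1-\alpha)(1+\lambda).\tag{3}$$

*Then there is a solvable program with $q+1$ variables, satisfying Assumptions 1–3, on which the method converges from some starting point to a non-optimal vertex with $q$ zero coordinates.*

**Proof:** By (2) and (3), $s/\kappa$ is the slack at $v$, and $v^+/(1+\lambda)$ is the next iterate. The method commutes with multiplication by positive scalars, so the iterates tend to $0$.

Add the variable $x_{q+1}=1+c^Tx\ge0$. The optimal value is now $-1$, and the vertex $(0,1)$ is not optimal. The affine scaling direction minimizes the scaled norm of a feasible direction $z$ subject to $c^Tz=-1$. The new variable adds a constant to the square of that norm, so the direction is unchanged. If we start with $c^Tx^0<\alpha$, the new variable never determines the step length either. ■

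Let $\alpha=\frac23+\epsilon$. Our period will consist of $P$ *free steps*, from time $-P$ to time $0$, and $H$ *designed steps*, from time $0$ to time $H$. Time $H$ is identified with time $-P$.

The plan is as follows. In the free steps we simply run the method. There $\lambda$ is close to $2$, an oscillation grows to relative size $\epsilon$, and the coordinates that carry $d$ roughly triple at each step. The designed steps must bring these coordinates down again. Such steps damp the oscillation quickly. We therefore use the oscillation early to displace other coordinates, and release them gradually.

Fix $0<\delta\le\frac1{100}$ and put

$$a=10^{-3},\qquad\lambda=a\delta/200,\qquad\eta=\lambda/4.$$

For small $\epsilon$ put

$$\Lambda=\log\tfrac1\epsilon,\quad J=\lceil\epsilon^{-\delta}\rceil,\quad K=J^{16},\quad n=J^{29}\lceil1/\epsilon\rceil,\quad Q=J^{36}\lceil1/\epsilon\rceil^3,$$

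$$T=4\lceil\Lambda^2\rceil,\qquad P=2\lceil\Lambda^2/\epsilon\rceil,\qquad H=TP+1.$$

The letters $C$ and $\omega$ denote large and small positive constants that depend only on $\delta$. The symbol $\tilde O$ hides a factor $C\Lambda^C$. In the designed steps we use $\lambda_j=\lambda$ for $0\le j\le H-2$, and $\lambda_{H-1}=1$.

A *path* is a positive sequence $v(0),\dots,v(H)$, to be used as one coordinate of the orbit. Its *ratios* are the numbers $v(k+1)/v(k)$. Its *slack*, in accordance with (2), is

$$s(j)=\frac{(1+\lambda_j)v(j)-v(j+1)}{\lambda_jv(j)^2}.$$

The *kernel* of a family of paths with costs $c_i$ is the matrix

$$\sum_i(s_i(j)-c_i)\,v_i(k),\qquad0\le j<H,\quad1\le k\le H.$$

Apart from the factor $\kappa$, the first condition in (3) asks that the kernel vanish. We write $\equiv$ for equality up to a function of the row index $j$ alone.

A path is *ordinary* if $v(0)=v(H)$ and its cost is $1/v(H)$. Multiplying an ordinary path by a constant does not change its kernel.

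## 5 Cancelling a Kernel of Rank One

By splitting a path into fluctuating copies we can lower its mean slack without changing its mean value.

**Lemma 5** *Let $V$ be a path with ratios in $[0.99,3]$ and slack $s_V$. Let targets $t(j)$ be given whose defects $\lambda_jV(j)(s_V(j)-t(j))$ lie in $[0,\frac1{200}]$, the defect at $j=0$ being zero. Cover the times of non-zero defect by $b$ disjoint intervals. Then there are at most $8b$ paths (exactly $8$ if $b=2$) with the following properties.*

1. *They have the form $V(k)(1\pm\psi_k)$ with $0\le\psi_k\le\frac1{10}$. Here $\psi_k=0$ if the defect at $k$ is zero or $k=H$.*
2. *Their mean is $V$ and their mean slack is $t$.*
3. *The mean of $s(j)v(k)$ is $t(j)V(k)$ plus two products $\sigma(j)g(k)$ for each interval. These satisfy $|g|\le V$ and $|\sigma|\le C/V$. The factor $g$ is supported in the interval, and $\sigma$ in the interval and the time preceding it.*

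*The paths depend continuously on $V$ and $t$.*

**Proof:** Give each interval two random signs, one for its even times and one for its odd times. As sample space take the rows of a Sylvester–Hadamard matrix and their negatives. Products of one, two or three distinct signs then have mean zero.

With $r=V(j+1)/V(j)$ and $x=\psi_j^2$, the mean of $\lambda_jV(j)s(j)$ is

$$\frac{1+\lambda_j}{1-x}-r\,\frac{1+x}{(1-x)^2}.$$

Its derivative in $x$ is below $-0.9$, so a unique $x\le0.01$ meets the target. Finally, $v(k)-V(k)$ is a multiple of one sign, and $s(j)$ is correlated only with the signs of times $j$ and $j+1$. This gives one product for each sign. ■

The lemma is local in time, and we shall also apply it to portions of a path.

A *piece* with interval $[i,i']\subset[0,H]$, length $l=i'-i$ and weight $m\ge K$ is a matrix $\sigma(j)g(k)$ together with a positive *profile* $V\le1$, subject to three conditions:

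- $V$ has ratios in $[\exp(-a),\exp\eta]$, and $V(k)=1$ unless $\max\{i,1\}<k<i'$.
- $|\sigma|\le m/V$, and $\sigma(j)=0$ unless $i\le j<i'$.
- $|g|\le V$, and $g(k)=g(H)$ unless $i<k<i'$.

The piece is *flat* if $V=1$. Its *load* is $ml^{\delta/4}$ at the times in $[i-l,i')$, and zero at other times. A deep profile allows a piece of small load to have very large entries.

**Theorem 6** *There is an integer $\nu=\nu(\delta)$ with the following property. Call $F$ banded if $F(j,k)=0$ unless $j-\nu<k\le j+\nu$ and $k<H$. For every piece there is a family of at most $Cml^{1+\delta/4}$ ordinary paths whose kernel is $\equiv-\sigma(j)g(k)+F(j,k)$, with $F$ banded. Moreover:*

1. *Each path occurs at least $K$ times, is bounded by $3$, has ratios at least $\frac34$, and ends at $1$. The sum of the paths is constant.*
2. *The entries in row $j$ of $F$, the number of paths with $v(j)\ne1$, and $|\sum(s(j)-1)+\sigma(j)g(H)|$ are all at most $C$ times the load at $j$.*
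3. *For a fixed interval and weight, the paths depend continuously on $\sigma$, $g$ and $V$.*

**Proof:** We replace the piece by shorter pieces, and then iterate. First raise $m$, if necessary, to $8\nu K$. The constants in one round will not depend on $\nu$.

*One round.* Cut $[i,i')$ into $\min\{l,\nu\}$ nearly equal intervals. Put $\mu=\lambda/100$ and $g^\circ=g-g(H)V$, with $g^\circ(0)=0$. Let $m'$ be the least multiple of the number of paths in Lemma 5 with $m'\ge m/(2\mu^2)$. We split $m'$ copies of each of $V_\pm=V\pm\mu g^\circ$, and $2m'$ copies of $U=2-V$. The targets are $t+o_\pm$ for $V_\pm$ and $t$ for $U$, where

$$o_\pm=-\frac{\sigma\,(\mu g(H)\pm1)}{2\mu m'},\qquad t=\min\{s_{V_+}-o_+,\ s_{V_-}-o_-,\ s_U\}.$$

We check the defects. We have $|o_\pm|\le2\mu/V$. Before the last row,

$$\lambda/2\le\lambda V_\pm s_{V_\pm}\le2a,\qquad\lambda-a\le\lambda Us_U\le2\lambda.$$

Thus $t\ge-a/\lambda$, and $t\ge0$ unless $t=s_U$. All defects therefore lie in $[0,4a]$. In the last row the three paths and their slacks are within $\lambda$ of $1$, and the same conclusion holds. Outside $[i,i')$ the defects vanish.

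In rows $j\ge1$ the means contribute

$$m'\big[(t+o_+)V_++(t+o_-)V_-+2tU-4\big]=4m'(t(j)-1)-\sigma(j)g(k)\tag{4}$$

to the kernel. Here slacks are taken at $j$ and paths at $k$.

In row $0$ we cannot split, and the means contribute $-2m'\mu^2g^\circ(1)g^\circ(k)/\lambda$ instead. This matters only if $i=0$. It then leaves an error $g'(k)=O(m)$ in row $0$, which we normalize to vanish for $k\ge i'$. Repeat the construction with $V=1$, $\sigma=0$, $g(1)=1$, and $g(k)$ proportional to $g'(k)$ for $k\ge2$. With weight $Cm$ this cancels the error except in the entry $(0,1)$, which we put into $F$.

*The new pieces.* There remain the products of Lemma 5, multiplied by $m'$ or $2m'$. Those coming from $U$ are flat pieces. For the others, let $I$ be the supporting interval together with the time preceding it, and put $h=-\log V$. Use the profile $\exp(-h_I)$, where

$$h_I(k)=\min\big\{(h(k)-\min_Ih)_+,\ (a|I|-\eta\,\mathrm{dist}(k,I))_+\big\}.$$

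This profile has admissible ratios, is proportional to $V$ on $I$, and equals $1$ wherever $V$ does.

Each new piece therefore has weight at most $Cm$, length at most $C(l/\nu+1)$, and $g(H)=0$. It lies in $[i-1,i']$, and at most $C$ new pieces contain any given time.

*Iteration.* Repeat the round on every new piece longer than $\nu$. The other new pieces are banded, and their entries are at most $\exp(a\nu)$ times their weights. For some $C_1$ independent of $\nu$, each generation multiplies the total weight through a time by at most $C_1$, and divides the lengths above $\nu$ by at least $\nu/C_1$.

Choose $\nu$ so large that $C_1\le(\nu/C_1)^{\delta/8}$. Then there are at most $l$ generations, and their total weight through any time is at most $Cml^{\delta/4}$. The assertions follow. For the sum of the slacks, read (4) at $k=H$. ■

## 6 Cancelling a Banded Kernel

For a sequence $f(k)$, $k\ge t_0$, put $\hat f(t_0-1)=f(t_0)$, and define $\hat f(k)$ for $k\ge t_0$ by

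$$f(k+1)=(1-\lambda_k)f(k)+\lambda_k\hat f(k).\tag{5}$$

The map $f\mapsto\hat f$ is linear, invertible, and preserves constants. To first order, the slack of the path $1+f$ is $1-\hat f$.

**Lemma 7** *There is $\theta=\theta(\delta)>0$ with the following property. Let $t_0\le t_1\le H-2$. Let $\Gamma_{t_0-1},\dots,\Gamma_{t_1}$ be positive, with $\Gamma_j\le2\Gamma_{j-1}$ for $j\ge t_0$ and $\Gamma_{j-1}\le2\Gamma_j$ for $j>t_0$. Put $R_j=\sum_{l\ge j}\Gamma_l$ and $R=R_{t_0-1}$. Let $F$ be banded and supported on $t_0\le j\le t_1$, $k>t_0$, with $|F(j,k)|\le\theta\Gamma_j$.*

*Then there are vectors $y(k)\in\mathbb R^{t_1-t_0+2}$ and numbers $z_j(k)$, continuous in $F$, such that*

$$\hat y(j)^Ty(k)+z_j(k)=R_j+F(j,k),\qquad t_0-1\le j\le t_1,\quad k\ge t_0.\tag{6}$$

*They satisfy:*

1. *$\|y(t_0)\|^2=R$, $\|y(k)\|^2\le2R$, and $\hat y(j)=0$ for $j>t_1$.*
2. *$z_j(k)=0$ for $k\le\max\{j,t_0\}$. After that time, $\lambda\theta\Gamma_j\le z_j(k)\le2R_j$ and the ratios of $z_j$ are at least $\frac34$.*
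3. *After time $t_1+\nu$, the sequences $y(k)$ and $z_j(k)-R_j$ decay at the rate $1-\lambda$. If $t_1=H-2$, they vanish at time $H$.*

**Proof:** Let $\hat F$ be the transform of $F$ in its second index. Define a symmetric matrix $S$, indexed by $t_0-1,\dots,t_1$, as follows. Its first row and column are zero. Elsewhere, $S(j,k)=\hat F(j,k)$ for $k<j$, and $S(j,j)=\hat F(j,j)-\theta\Gamma_j$.

Put $G(j,k)=R_{\max\{j,k\}}+S(j,k)$. We have

$$\sum_{j,k}R_{\max\{j,k\}}x_jx_k=\sum_l\Gamma_l\Big(\sum_{j\le l}x_j\Big)^2\ge\frac16\sum_j\Gamma_jx_j^2,$$

while $|x^TSx|\le C\theta\sum\Gamma_jx_j^2$. So $G$ is positive definite for small $\theta$. Let the vectors $\hat y(j)$ be the columns of $G^{1/2}$, and extend $\hat y$ and $G$ by zero.

Define $\hat z_j(k)=R_j+\hat F(j,k)-G(j,k)$, which gives (6). This number is zero for $k<j$. For $k=j$ it is $\theta\Gamma_j$, or zero if $j=t_0-1$. For $k>j$ it lies between $\Gamma_j/2$ and $\frac54R_j$. It equals $R_j$ for $k>t_1+\nu$ and for $k=H-1$. Assertions 1–3 now follow from (5). ■

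## 7 The Designed Steps

We first describe the oscillation that the free steps will produce.

**Lemma 8** *Let $\epsilon^4\le\beta_{-P}\le\epsilon$, and define for $-P\le j<0$*

$$\frac{\lambda_j^\circ}{1+\lambda_j^\circ}=\frac\alpha{\max\{1,1+\beta_j\}},\qquad1+\beta_{j+1}=(1+\beta_j)(1-\lambda_j^\circ\beta_j).$$

*Then $|\beta_j|\le5\epsilon$ for all $j$, and $2\epsilon\le\beta_0\le4.5\epsilon$.*

**Proof:** Let $1-x$ be the ratio of the smaller to the larger of $1$ and $1+\beta_j$. For $x=O(\epsilon)$, one step reverses the sign of $\beta_j$ and replaces $x$ by

$$1-\frac{1-\alpha}{(1-x)(1-\alpha+\alpha x)}=x\big(1+9\epsilon-3x+O(\epsilon^2)\big).$$

This map is increasing, preserves $[2\epsilon,4\epsilon]$, and multiplies smaller $x$ by at least $1+2\epsilon$. So $x$ enters that interval within $P$ steps. Since $P$ is even, $\beta_0>0$. ■

**Some fixed quantities.** Put $p=\lceil100\Lambda/a\rceil$ and $p'=p+\lceil\sqrt\Lambda\rceil$. Then $(1-\lambda)^{p'}\ge1/J$. Let $r(j)$ be the distance from $j$ to $\{p,p'\}$, and define

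$$\Gamma(j)=\begin{cases}n\Lambda^{-2}+C_0n\exp(-\omega_0r(j)),&0\le j<T,\\ \max\{J^{28},\,nJ^{-3}2^{-(i-J^2)_+}\},&iT\le j<(i+1)T,\ i\ge1.\end{cases}$$

The constants $C_0$ and $\omega_0\le\frac12$ will be chosen in Proposition 11. We have

$$\sum_{j<T}\Gamma(j)=O(n),\qquad\sum_{T\le j<H}\Gamma(j)=\tilde O(n/J).\tag{7}$$

Put $\Psi(x)=x-1-\log x$ and $R_*=2n\Psi((1-\lambda)^{p'-p})$. This number has order $n\sqrt\Lambda$, so it is more than twice the first sum in (7). Put $z_*=J^2\sqrt{R_*}$.

Let $\vartheta_k=\frac\pi2\exp(-(k-2T)_+/J^2)$. Let $T_*=O(J^2\Lambda)$ be the first time at which $R_*(1-\cos\vartheta_k)\le8$, and redefine $\vartheta_k=0$ for $k\ge T_*$.

**Parameters.** The paths will depend continuously on a point of a compact convex set $\mathcal X$. Such a point consists of:

- a banded matrix $F$ with $|F(j,k)|\le\theta\Gamma(j)$ for $j\le H-2$ and $|F(H-1,k)|\le J^{25}$;
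- a sequence $\rho$ with $|\rho(k)|\le nJ^{-4}$ for $k\le2T_*$, $|\rho(k)|\le J^{24}$ for larger $k$, and $\rho(H)=0$;
- numbers $\kappa_0,\dots,\kappa_{H-1}$ with $|\kappa_j-1|\le\epsilon J^{-5}$;
- numbers $\beta(1)\in[\epsilon,5\epsilon]$, $w(1)\in[\frac12,2]$ and $d_1\in[0.3,0.4]$.

The values of the paths at time $0$ are provisional. They will later be replaced by the outcome of the free steps. All paths are ordinary unless a cost is specified.

**(a) Constant paths and pacers.** Take $Q$ paths equal to $1$. For each $1\le j<H$, take $K$ copies of the path that equals $1/((1-\alpha)(1+\lambda_j))$ at time $j$ and $1$ elsewhere. Take also $K$ copies of the path that equals $d_1$ at time $1$ and $1$ elsewhere. These *pacers* will attain the minimum in (3).

**(b) Cells.** For $0\le i<P$, let $F_i$ consist of the rows $iT\le j<(i+1)T$ of $F$. Apply Lemma 7 to $F_i$ with $t_0=(iT-\nu)_+$ and $t_1=(i+1)T-1$. For $i\ge1$ take all weights equal to $\Gamma(iT)$. For $i=0$ take $\Gamma_j=\Gamma(j)$, and choose $\Gamma_{-1}$ so that $R=R_*$. In both cases $\Gamma_j\ge J^{28}$ and $R=\tilde O(\Gamma_j)$.

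From time $t_0$ on, cell $i$ consists of the following paths.

- For each component $y_l$ of $y$, there are $M=\lceil R\rceil^2$ *pairs* $1\pm y_l(k)/\sqrt{2M}$.
- For each $t_0\le j\le t_1$, there are $K$ copies of a *jumper*. It equals $(Kz_j(j+1)/\lambda)^{1/2}$ up to time $j$, and $z_j(k)$ afterwards.
- There is a *latch*, equal to $z_{t_0-1}(k)$ for $k>t_0$. For $i\ge1$ it has $8K$ copies, and its value at $t_0$ is $RJ^{-4}$. For $i=0$ it has $8$ copies, each of cost $-\frac18$, and its value at time $0$ is $z_*$. We call this one the *main latch*.

At time $t_1+T/4$ we set the paths equal to their limits, which form the *final state* of the cell. The last cell reaches its final state at time $H$ by itself.

**(c) Preparing the cells $i\ge1$.** Continue the latch backwards from $t_0$ by (2), with slack $-1/(8K)$, until its value lies in $(4K,8K]$. This takes $O(\Lambda)$ steps. That value, together with the values of the pairs and jumpers at $t_0$, is the *initial state*.

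Up to time $T/4$ the cell is in its final state. It then moves along the segment to its initial state, halving the remaining distance at each step. It completes the move as soon as the remaining fraction is at most $1/R$, and then waits. From time $iT-T/4$ until the latch begins to rise, we split the latch by Lemma 5 so that its total slack is $-1$.

The *active stretch* of cell $i\ge0$ is the part of $[iT-T/4-1,\ t_1+T/4]$ that lies in $[0,H]$.

**(d) The last row.** A path ending at $1$ has $s(H-1)-1=-(1-1/v(H-1))^2$. Take $J^{26}$ copies of each of two paths that start and end at $1$.

The first equals $1+25F(H-1,k)J^{-26}$ for $1\le k\le H-2$, and $\frac54$ at time $H-1$. The second equals $1$ except at time $H-1$. There its value $x\in(0,1)$ solves

$$(1-x)^3/x^2=\tfrac1{100}-F(H-1,H-1)J^{-26}.$$

The last row of their kernel is $\equiv-F(H-1,k)$. The other rows are $\equiv F'$, where $F'$ is banded and has entries $O(J^{26})$.

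**(e) The oscillator.** Put $\beta^\circ(k)=\beta(1)(1-\lambda)^{k-1}$. Let $\bar k$ be the point of $[p,p']$ nearest to $k$, and put

$$W(k)=\min\Big\{1,\ \frac Kn\beta^\circ(\bar k)\exp\big(a(p-k)_++\eta(k-p')_+\big)\Big\}.$$

This is a profile. It equals $1$ outside $(p/2+1,\,T/4)$, and $K/W\le nJ/\epsilon$.

The oscillator consists of $Q$ copies of $1+\beta(k)$ and $K$ copies of $(1+\beta(k))W(k)$, all of cost $1$. For $j\ge1$ we determine $\beta(j+1)$ by the linear condition that their mean slack at $j$ be $\kappa_j$.

Let $f(j)$ be the sum of $s(j)-\kappa_j$ over the last $K$ paths, and put $f(0)=0$. Then $f(j)=0$ if $W(j)=W(j+1)=1$. Since $K/W=o(Q)$, we always have $f(j)=O(K/W(j))$. The other $Q$ paths have slack $\kappa_j-f(j)/Q=1+O(\epsilon J^{-5})$, so (2) gives

$$\beta(k)=\beta^\circ(k)+O(\epsilon J^{-5}).\tag{8}$$

Summing over the oscillator, for $j\ge1$,

$$\sum(s(j)-\kappa_j)v(k)\equiv f(j)(1+\beta(k))W(k)-f(j)\beta(k).\tag{9}$$

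If the resulting $\beta(H)$ is less than $\epsilon^4$, we raise it to $\epsilon^4$ without changing $f$. We shall see that this safeguard is inactive for the parameters finally chosen.

**(f) The store, and the return of cell 0.** The *store* consists of $n$ copies of a path $x(k)$. It equals $1$ up to time $p$, and $(1-\lambda)^{k-p}$ on $[p,p']$. Afterwards $x(k)\le1$ is given by

$$2n\Psi(x(k))=R_*\sin^2\vartheta_k.$$

From time $2T$ on, each pair and jumper of cell $0$ equals $\cos\vartheta_k$ times its value at time $0$, plus $1-\cos\vartheta_k$ times its value in the final state. These paths thus return to their starting values. The main latch equals $R_*(1-\cos\vartheta_k)$ for $2T\le k<T_*$, and $8$ at time $T_*$.

**(g) The main latch and the witness.** The *witness* $w$ consists of $8K$ paths of cost $-\epsilon$. Apply Lemma 8 with $\beta_{-P}=\beta(H)$. Let $z(H)$ and $w(H)$ be the numbers which $P$ steps (2), with the multipliers $\lambda_j^\circ$ and with slacks $-\frac18$ and $-\epsilon$ respectively, carry to $z_*$ and to $1$. They lie between $\exp(-CP)$ and $\epsilon$.

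The main latch is to end at $z(H)$, with mean slack $-\frac18$ from time $T_*$ on. The witness is to go from $w(1)$ to $w(H)$, with mean slack $-\kappa_j\epsilon$. Use (2) with these slacks for the last step of both, and for the step of the witness from time $1$ to time $2$.

In between, let each mean path fall geometrically until time $\lfloor H/2\rfloor$ and then stay constant. The rate of fall is $O(1/T)$, so the defects lie in $[0,3\lambda]$. Split both paths by Lemma 5, using two intervals that meet at $\lfloor H/2\rfloor$.

## 8 Estimates for the Designed Steps

**Proposition 9** *In the rows of its active stretch, and in all columns, the kernel of cell $i$ is $\equiv-F_i+\tilde O(RJ^{-4})$.*

**Proof:** Consider first $\sum s(j)v(k)$. Expand the slack of a pair in powers of $M^{-1/2}$. The even terms contribute a function of $j$. The pairs therefore give $\equiv-\hat y(j)^Ty(k)+O(R^2/M)$.

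Jumper $j$ has total slack $-1+O(J^{-6})$ in row $j$, and $\tilde O(J^{-6})$ in the other rows. Before its jump its value is $O(RJ^{-6})$.

The latch has total slack $\tilde O(J^{-4})$ from row $t_0$ on. In the earlier rows of the active stretch its total slack is $-1$; here we start the splitting in (c) with the first row of the stretch. In the initial state and during its rise to $t_0$, its value is $O(RJ^{-4})$. Splitting adds $O(K)$.

Up to the stated error, row $j$ is thus minus the left side of (6). Rows before $t_0$ behave as row $t_0-1$, and rows after $t_1$ give zero. The truncation at $t_1+T/4$ causes a relative error $\exp(-\omega\Lambda^2)$. This settles the columns in the active stretch.

The left side of (6) is an affine function of the state $(y(k),z_j(k))$. It equals $R_j$ both at time $t_0$ and in the limit, hence on the whole segment between these states. All remaining columns lie on that segment, up to $O(RJ^{-4})$ in the jumpers and the latch.

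Finally, $\sum c_iv_i(k)$ is constant up to the same error. For $i\ge1$, the pairs have constant sum and the other paths contribute $\tilde O(K)$. For $i=0$, the costs are the slacks of the pairs and jumpers held at their starting values, together with total slack $-1$ on the latch. So row $t_0-1$ of (6) applies. ■

Let $E$ be the sum of the following matrices:

- the kernel of each cell plus its $F_i$, omitting the products created by splitting the main latch;
- the kernels of the pacers and of the store;
- the term $-f(j)\beta(k)$ of (9).

Let $D$ be a power of two between $10\Lambda/\eta$ and $20\Lambda/\eta$. Call row $j$ *interior* if $p/2\le j\le H-3D$.

**Proposition 10**

1. *If $j<p/2$, then $E(j,k)-E(j,H)$ is $\tilde O(nJ^{-4})$ for $k\le T_*$, and $\tilde O(J^{24})$ for larger $k$. If $j>H-3D$, it is $\tilde O(J^{24})$ for all $k$.*
2. *If $j$ is interior, then $E(j,H)-E(j,j)=O(nJ)$.*
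3. *If $j$ is interior and $|j-k|\le2D$, then $E(j,k)-E(j,j)=E_1+E_2$. Here $E_1$ is $\tilde O(n/J)$ for $j\le T/2$, is $\tilde O(nJ^{-4})$ for $T/2<j\le T_*$, and is $\tilde O(\Gamma(j)J^{-4})$ afterwards. The term $E_2$ vanishes for $j>T/2$, and*

$$|E_2|\le Cn\exp\big(-\omega r(j)-\omega|j-k|\big)\exp\big(a(j-k)_++\eta(k-j)_+\big).\tag{10}$$

*The constants in (10) do not depend on $C_0$ or $\omega_0$.*

**Proof:** The pacers contribute $O(K)$ throughout. In the rows of Part 1, the only other contribution comes from the first or the last cell, and Proposition 9 applies. After time $T_*$, cell $0$ is constant except for its latch, which is then $O(1)$. This proves Part 1.

For Part 2, each cell contributes $\tilde O(R)$, and these terms sum to $\tilde O(n)$ by (7). The store and the term $f\beta$ contribute $O(nJ)$.

For Part 3 we treat three sources in turn.

*Cells $i\ge1$.* Proposition 9 covers their active stretches. In a row where such a cell waits, $E(j,k)-E(j,j)$ receives at most $O(K)$ from it, unless $j\le T/2$. For $j\le T/2$ all these cells together contribute $\tilde O(n/J)$, by (7).

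*The return of cell 0.* Its active stretch is again covered by Proposition 9. Later its pairs are given by $y(k)=y(0)\cos\vartheta_k$. By the definition of the store,

$$\tfrac12\|y(k)\|^2+n\Psi(x(k))=\tfrac12R_*.$$

Over $2D$ steps, $\vartheta_k$ and $\log x(k)$ change by $\tilde O(J^{-2})$. For the logarithm we use that $\sqrt{\Psi(\exp(-t))}$ has derivative at least $\omega/\sqrt{1+t}$. Up to $\tilde O(nJ^{-4})$, the pairs and the store therefore contribute

$$-y(j)^T(y(k)-y(j))-n\Psi'(x(j))(x(k)-x(j)).$$

This is minus the first order change of a constant quantity, so it is itself $\tilde O(nJ^{-4})$. The slacks of the jumpers and the latch contribute $\tilde O(K)$. The cost term was bounded in Proposition 9. From row $T_*$ on, these contributions vanish.

*The store and the oscillator for $j\le T/2$.* For $p\le j<p'$ we have $f(j)=(2+O(\epsilon))n/\beta^\circ(j)+O(K)$. Replace $f(j)$ by $2n/\beta^\circ(j)$ in these rows, and replace $\beta$ by $\beta^\circ$ everywhere. By (8), the error is $O(nJ^{-4})$. Let $E_2$ be the resulting contribution of the store and of $-f\beta$.

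Now $|f(j)|\beta^\circ(j)\le Cn$, and the store has slack at most $2/x(j)$. Hence

$$|E_2|\le Cn(1-\lambda)^{-(j-k)_+}.$$

This implies (10) when $|j-k|\ge r(j)/2$.

When $|j-k|<r(j)/2$, it suffices to show that $|E_2|\le Cn\exp(-\omega r(j))$. If $j\notin[p,p']$, the store is constant between $j$ and $k$, and the bound follows from the exponential factor in $W$. If $j\in[p,p']$, the row is

$$n\Big(\frac2{x(j)}-1\Big)x(k)-2n\frac{\beta^\circ(k)}{\beta^\circ(j)}=-nx(k),$$

and $x(j),x(k)\le(1-\lambda)^{r(j)/2}$. ■

The last cancellation is what the oscillator is for. It lowers the store by an amount worth $R_*$, which has order $n\sqrt\Lambda$, while the errors it leaves have total weight only $O(n)$.

Let $\mathcal K(j,k)$ be the sum of $(s_i(j)-\kappa_jc_i)v_i(k)$ over the paths (a)–(g). For the oscillator we use the right side of (9). In row $0$ we omit the oscillator and the witness, and add $\rho(k)$.

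**Proposition 11** *For suitable $C_0$ and $\omega_0$,*

$$\mathcal K\equiv-F+F'+\text{a sum of pieces}.$$

*The pieces are continuous on $\mathcal X$, with fixed intervals and weights. Their total load is $O(\Gamma(j))$ at each time $j$. If $F''$ is the sum of the banded matrices that Theorem 6 assigns to them, then $F'+F''$ obeys the bounds imposed on $F$ in $\mathcal X$.*

*Only the pieces of weight $\tilde O(J^{24})$ can have positive load both at time $1$ and after time $2T_*$. Their total load is $\tilde O(J^{24.5})$.*

**Proof:** We first list the terms that are not part of $E$.

- The term $\rho$ gives two flat pieces. One has weight $nJ^{-4}$ and interval $[0,2T_*+1]$. The other has weight $J^{24}$.
- On the ordinary paths and the main latch, the factors $\kappa_j$ give $(1-\kappa_j)\sum c_i(v_i(k)-v_i(H))$. The sum is $\tilde O(n)$, so this is a flat piece of weight $\tilde O(J^{24})$.
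- The first term of (9) is a piece of weight $CK$ with profile $W$.
- The splitting in (g) gives eight pieces of weight $CK$. Those of the second interval are flat. For the first interval, use the normalized mean path as profile, and let it rise at rate $\eta$ after time $H/2$. It returns to $1$ within $O(P)=o(H)$ steps.

*Non-interior rows of $E$.* There are $O(\Lambda)$ of them. By Proposition 10, each gives a flat piece of weight $\tilde O(J^{24})$, and possibly one of weight $\tilde O(nJ^{-4})$ on $[0,T_*+1]$.

For the interior rows, cut time into dyadic intervals of length $D$. Call $k$ *near* $j$ if they lie in equal or adjacent intervals, and *far* otherwise. We decompose $E(j,k)-E(j,j)$.

*Near entries.* Each entry of $E_1$ is a flat piece of length $O(D)$. For an entry of $E_2$, use the profile that has the value $\exp(-a(j-k)_+-\eta(k-j)_+)$ at $j$ and returns to $1$ on both sides as fast as allowed. It equals $1$ at $k$, and the choice of $p$ leaves room for it.

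This piece has length $O(|j-k|)$. By (10), its weight is $K+Cn\exp(-\omega r(j)-\omega|j-k|)$. Summing these loads at a time $j$ gives

$$\tilde O(K)+C'n\exp(-\omega'r(j)),$$

where $C'$ and $\omega'$ do not depend on $C_0$ or $\omega_0$.

*Far entries.* For each row, take $E(j,H)-E(j,j)$ times the indicator of its far columns as one piece. What remains on the far pairs is $E(j,k)-E(j,H)$.

Partition the far pairs into rectangles $I\times I'$, where $I$ and $I'$ are non-adjacent dyadic intervals of equal length at least $D$ whose parents are adjacent. Each interval occurs as $I$ at most three times.

On a rectangle, the remainder is a sum of $\tilde O(1)$ products with continuous factors. To see this, first treat the rows and columns up to $T$ one at a time. In what is left, the paths whose slack is constant on $I$ contribute a single function of $k$. The paths that are constant on $I'$ contribute a single function of $j$. Only $O(1)$ cells move in both intervals, and a cell has $O(T)$ distinct paths. The store and $f\beta$ add two more products.

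All these products are bounded by $\epsilon^{-9}$. Give each the profile that equals $\epsilon^9$ on its rows and returns to $1$ as fast as allowed. This profile equals $1$ on the relevant far columns, so the weight can be taken to be $K$. Since $H^{\delta/4}\le J^{1/2}$, the far entries have total load $\tilde O(KJ^{1/2})$.

*Conclusion.* Choose $\omega_0\le\min\{\omega',\frac12\}$. Then choose $C_0$ so large that the load $C'n\exp(-\omega'r(j))$ produces entries of at most $\frac12\theta\Gamma(j)$ in $F''$. Every other load listed is $\tilde O(\Gamma(j)J^{-1/2})$, and so is $F'$. In the last row $F'=0$ and the load is $\tilde O(J^{24.5})$. The final assertion is read off from the list of pieces. ■

Add the paths of Theorem 6 for all these pieces. Their sum is constant, so the factors $\kappa_j$ change their kernel only by a function of $j$. By (7) there are $O(n)$ of them.

The total number $q$ of paths is now $2Q+o(Q)$. Every path outside the main latch occurs at least $K$ times. From here on, we scale each ordinary path so that it ends at $1$. Then

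$$\sum_{i\text{ ordinary}}(v_i(k)-1)^2=\tilde O(n)\quad\text{for all }k.\tag{11}$$

Indeed, the pairs of a cell contribute $O(R)$. A jumper of cell $0$ contributes $O(R_*^2/\Gamma_j)$. The other non-constant paths are bounded, and there are $\tilde O(n)$ of them.

## 9 The Free Steps

The coordinates fall into four classes: ordinary, oscillator, main latch and witness. Write $e_{\rm ord},e_{\rm osc},e_{\rm lat},e_{\rm wit}$ for their indicator vectors, and define

$$L=\mathrm{span}\{v(1),\dots,v(H),e_{\rm osc},e_{\rm wit}\}.$$

The constant paths and the pacers show that these vectors are independent. So $L$ varies continuously over $\mathcal X$.

Start at $v^{-P}=v(H)$ and take $P$ steps of the method in $L$. We write them in the form (2), with $s^j-c\perp L$ and $\lambda_j$ determined by (3). Let $\bar v^j$ be the sequence obtained from the same start and the same $\lambda_j$, but with $s=c$. It is constant on each class, with values $1$, $1+\bar\beta_j$, $\bar z_j$ and $\bar w_j$. Write $v_i^j=\bar v_i^j(1+\xi_i^j)$.

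**Proposition 12** *The free steps are well defined and continuous on $\mathcal X$. Moreover:*

1. *$\|\xi^0\|=\tilde O(J^2)$ and $\|\xi^0\|_\infty=\tilde O(J^{-6})$.*
2. *$1.9\epsilon\le\bar\beta_0\le4.6\epsilon$, and both $\bar z_0/z_*$ and $\bar w_0$ are $1+\tilde O(J^{-6})$.*
3. *If $\ell\in L$ vanishes on the oscillator and $\|\ell\|_\infty=O(1)$, then $\sum_{i\text{ ordinary}}\xi_i^0\ell_i=\tilde O(J^{10})$.*

**Proof:** The vectors $v(1)$ and $v(H)$ are constant on each of the last three classes. Let $z(1)\ge\omega R_*$ be the value of the main latch at time $1$. Let $h$ be the ordinary part of $v(1)-e$, divided by $z(1)-z(H)$. Then

$$e_{\rm lat}+h\in L,\qquad e_{\rm ord}-z(H)h\in L.$$

By (11), $\|h\|\le h_*$ for some $h_*=\tilde O(n^{-1/2})$. Put $\zeta_j=h_*\bar z_j$.

Call the sequences of Lemma 8 and (g) the *reference orbit*. We argue by induction on $j<0$. Assume that so far $\bar z_j$ is within a factor $2$ of its reference value, $|\bar\beta_j|\le6\epsilon$, and $\|\xi^j\|=o(1)$. The reference value of the latch at time $-1$ is $O(\sqrt{z_*})$, so $\zeta_j=\tilde O(Jn^{-1/4})=\tilde O(J^{-6})$.

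*One step.* Drop the index $j$, and take products of vectors componentwise. Put $\bar u=c\bar v$ and $\chi=v(s-c)$. Let $\Pi$ be the orthogonal projection onto $(v^{-1}L)^\perp$. Then $\chi=-\Pi(cv)$ and $\Pi e=0$.

The vectors $\bar v$ and $c\bar v^2$ differ from vectors of $L$ by $O(\bar z)h$ and $O(\bar z+\bar z^2)h$. Dividing them by $v$ and applying $\Pi$ gives

$$\Pi\xi=O(\zeta+\|\xi\|^2),\qquad\chi=-2\Pi(\bar u\xi)+O\big((1+\bar z)(\zeta+\|\xi\|^2)\big).\tag{12}$$

Also, by (2),

$$1+\xi^+=(1+\xi)\Big(1-\frac{\lambda_j(\bar u\xi+\chi)}{1+\lambda_j-\lambda_j\bar u}\Big).\tag{13}$$

Repeated coordinates stay equal. Outside the main latch, therefore, each entry of $\xi$ or $\chi$ is at most $K^{-1/2}=J^{-8}$ times the norm of that vector. It follows that

$$\phi(vs)=\max\{1,1+\bar\beta\}+O\big(J^{-8}(\|\xi\|+\|\chi\|)\big).\tag{14}$$

In particular $\lambda_j=2+o(1)$, and $\bar z^+\ge\max\{2.5\bar z,\ \bar z^2/5\}$.

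*Growth of $\xi$.* Suppose first that $\bar z$ is below a small absolute constant $\omega_1$. Use the subscript $1$ for the part of a vector on the first two classes, and $2$ for the rest. Up to errors $O(\omega_1\|\xi\|+\zeta)$, equations (12) and (13) read

$$\Pi\xi=0,\qquad\chi=-\Pi(\xi_1-\xi_2),\qquad\xi^+=(-\xi_1-2\chi_1)+(\xi_2-\tfrac23\chi_2).$$

These relations give $\chi^T\xi_2=-\chi^T\xi_1=\frac12\|\chi\|^2$, and hence

$$\|\xi^+\|^2\le\|\xi\|^2+\tfrac43\|\chi\|^2\le\tfrac73\|\xi\|^2.$$

Including the errors, $\|\xi^+\|\le2\|\xi\|+C\zeta$. Since $\xi^{-P}=0$ and $\zeta^+\ge2.5\zeta$, we have $\|\xi\|\le C\zeta$ during these steps.

Only $O(\log\Lambda)$ steps have $\bar z>\omega_1$. In each of them, (12) and (13) multiply $1+\|\xi\|/\zeta$ by at most a constant. Thus, throughout,

$$\|\xi^j\|=\tilde O(\zeta_j),\qquad\|\chi^j\|=\tilde O(\zeta_{j+1}).\tag{15}$$

*Comparison with the reference orbit.* By (15), the error in (14) is $\tilde O(J^{-6}2.5^{\,j})$. The map of Lemma 8 has Lipschitz constant $1+O(\epsilon)$, and an error in $\lambda_j$ enters it with a factor $O(\epsilon)$. Hence

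$$\bar\beta_j-\beta_j=\tilde O(\epsilon J^{-6}2.5^{\,j}),\qquad\lambda_j-\lambda_j^\circ=\tilde O(J^{-6}2.5^{\,j}).$$

One step magnifies an error in $\log\bar z$ by at most $1+\min\{1,\bar z\}$, and the product of these factors is $\tilde O(1)$. For the witness the corresponding product is $O(1)$. This closes the induction and proves Part 2.

Part 1 follows from (15), since $\zeta_0=\tilde O(J^2)$. On the main latch the denominator in (13) has order $1+\bar z$, so there $\xi^0=\tilde O(\zeta_{-1})=\tilde O(J^{-6})$.

*Part 3.* Put $Y_j=\sum_{i\text{ ordinary}}\xi_i^j\ell_i$. We have $\sum_i\chi_i\ell_i/v_i=0$. Together with (13), this gives

$$Y_{j+1}=(1-\lambda_j)Y_j+O\Big(1+\|\chi^j\|\big(1+1/\bar z_j+\sqrt K/\bar w_j\big)\Big).$$

Here $\zeta_{j+1}/\bar z_j=O((1+\bar z_j)h_*)=\tilde O(J^2)$. Also $\zeta_{j+1}/\bar w_j=O(\zeta_0)$, because the latch grows at least as fast as the witness, up to a bounded total factor. So the error term is $\tilde O(J^{10})$.

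At time $-T$ we have $Y_j=o(1)$ by (15). Over the last $T$ steps, every product of consecutive factors $|1-\lambda_j|$ is $O(1)$. Summing proves Part 3. ■

## 10 The Largest Safe Step Size

**Theorem 13** *Let $0<\delta\le\frac1{100}$. For every sufficiently small $\epsilon>0$ there is a solvable linear program with real data and at most $\epsilon^{-3-37\delta}$ variables, satisfying Assumptions 1–3, on which the method with $\alpha=\frac23+\epsilon$ converges from some interior point to a non-optimal vertex.*

**Proof:** Replace the provisional values at time $0$ by $v^0$. This changes only the slacks in row $0$. For an ordinary path or the main latch, let $\Delta_i$ be the change. For the oscillator and the witness, let $\Delta_i$ be the new slack minus its mean over the class.

Define a continuous map on $\mathcal X$ by the following rules.

- The new $F$ is $F'+F''$.
- The new $\rho(k)$ is $\sum_i\Delta_i(v_i(k)-v_i(H))$.
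- The new $\kappa_j$ is $\sum s_i(j)v_i(H)\big/\sum c_iv_i(H)$, both sums being over the ordinary paths and the main latch.
- The new $\beta(1)$ and $w(1)$ are the values that would give the oscillator and the witness the mean slacks $\kappa_0$ and $-\kappa_0\epsilon$ in the step from $v^0$.
- The new $d_1$ is $(1-\alpha)(1+\lambda)$ times the entry of $v^0$ on its pacer.

We check that $\mathcal X$ is mapped into itself. For $F$ this is Proposition 11. By Proposition 12, and since $J^2/\sqrt Q=o(\epsilon/J)$, the new $\beta(1)$ is $(1-\lambda)\bar\beta_0+o(\epsilon)$. The new $w(1)$ is $1+\lambda+o(1)$, and the new $d_1$ is $(1+\lambda)/3+o(1)$.

*The bound on $\rho(k)$ for $k\le2T_*$.* The oscillator and the witness contribute $O(K)$. The first jumper of cell $0$ and the main latch contribute $\tilde O(nJ^{-6})$, because their starting values have relative error $\tilde O(J^{-6})$. Every other path has $\Delta_i=O(|\xi_i^0|)$. By (11) and the Cauchy–Schwarz inequality, these paths contribute $\tilde O(J^2\sqrt n)$. The total is below $nJ^{-4}$.

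*The bound on $\rho(k)$ for $k>2T_*$.* The last three classes contribute $O(K)$. The vector

$$\ell=v(k)-v(H)-(\beta(k)-\beta(H))e_{\rm osc}$$

satisfies the hypotheses of Proposition 12, Part 3. An ordinary path with $v_i(1)=1$ has

$$\Delta_i=(1/\lambda-1)\xi_i^0+O((\xi_i^0)^2).$$

By Proposition 11, only $\tilde O(J^{24.5})$ ordinary paths have both $v_i(1)\ne1$ and $\ell_i\ne0$. For them $\Delta_i=O(|\xi_i^0|)$. The ordinary paths therefore contribute $\tilde O(J^{10}+J^4+J^2J^{12.25})$. The total is below $J^{24}$.

*The bound on $\kappa_j$.* The denominator lies between $Q$ and $3Q$. The paths of Section 7 contribute $O(nJ)$ to $\sum(s_i(j)-c_i)v_i(H)$.

For the paths of Theorem 6 we use Part 2 of that theorem. The only pieces with $g(H)\ne0$ are the first term of (9) and the indicators of far columns. By Proposition 10, Part 2, these paths contribute $O(|f(j)|+nJ)$. In row $0$, the changes $\Delta_i$ add $\tilde O(J^2\sqrt Q+n)$.

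So the new $\kappa_j$ is $1+O(\epsilon J^{-6})$ for all $j$, and $1+O(nJ/Q)$ for $j\ge T$.

By Brouwer's theorem the map has a fixed point. We use these parameters from now on.

*The safeguard in (e) is inactive.* For $j\ge T$ the oscillator obeys (2) with slack $\kappa_j=1+O(nJ/Q)$. Hence $\beta(H-1)=O(nJ/Q)$.

In the last row every ordinary path has slack at most $1$, and the last pacer has slack $\frac89+o(1)$. The slack of the main latch equals its cost. Thus $\kappa=\kappa_{H-1}\le1-\omega K/Q$. Since $(nJ/Q)^2=o(K/Q)$, the recursion gives

$$1+\beta(H)=\frac1\kappa-\kappa\Big(1+\beta(H-1)-\frac1\kappa\Big)^2\ge1+\frac{\omega K}{2Q}>1+\epsilon^4.$$

*Verification of (3).* In each designed step, $s(j)-\kappa_jc$ is orthogonal to $e_{\rm osc}$ and $e_{\rm wit}$ by construction. By the equation for $\kappa_j$, it is then orthogonal to $v(H)$. By Proposition 11, Theorem 6 and the equations for $\rho$ and $F$,

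$$(s(j)-\kappa_jc)^Tv(k)\equiv-F+F'+F''=0.$$

So this product does not depend on $k$, and it vanishes at $k=H$. Hence $s(j)-\kappa_jc\perp L$.

In each designed step a pacer has ratio exactly $(1-\alpha)(1+\lambda_j)$. This number is below $0.4$, except in the last step, where it is below $\frac23$. All other ratios are at least $\frac12-o(1)$, and at least $\frac34$ in the last step. So (3) holds in the designed steps. It holds in the free steps by definition.

The sequence $v(H)=v^{-P},\dots,v^0,v(1),\dots,v(H)$ is thus a periodic orbit in $L$. The vector $d=e_{\rm wit}\in L$ is non-negative and has $c^Td<0$. Lemma 4 applies, and $q+1\le3Q\le\epsilon^{-3-37\delta}$. ■

We can now state the main theorem.

**Theorem 14** *For every $q\ge1$,*

$$\alpha^*(q)\ge\min\{\tfrac34,\ \tfrac23+\tfrac14q^{-1/3}\}.$$

*For every $\gamma>0$ and all sufficiently large $q$,*

$$\alpha^*(q)\le\tfrac23+q^{-1/3+\gamma}.$$

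*In particular, $\alpha^*(q)=\frac23+q^{-1/3+o(1)}$.*

**Proof:** The first bound is Theorem 3. For the second, choose $\delta$ with $1/(3+37\delta)\ge\frac13-\gamma$, and apply Theorem 13 with $\epsilon=q^{-1/(3+37\delta)}$. ■

## 11 Comparison with Earlier Bounds

The table lists the bounds on $\alpha^*(q)$ for large $q$.

| Source | Lower bound | Upper bound |
|---|---|---|
| Tsuchiya and Muramatsu [12] | $\frac23$ | |
| Saigal [6], [7] | $\frac23+\frac2{9q-3}$ | |
| Mascarenhas [4] | | $0.999$ |
| Terlaky and Tsuchiya [9] | | about $0.91$ |
| Theorem 14 | $\frac23+\frac14q^{-1/3}$ | $\frac23+q^{-1/3+o(1)}$ |

Equivalently, the smallest program on which the step size $\frac23+\epsilon$ can lead to a non-optimal limit has $\epsilon^{-3+o(1)}$ variables. For $\alpha=0.67$, Saigal's bound excludes such a limit when $q\le67$. Theorem 3 excludes it when $q\le421{,}875$.

The upper bound is asymptotic, and it uses a specially chosen starting point. We have not shown that the failure survives perturbations of that point, or that the term $o(1)$ can be removed from the exponent.
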